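# Distance Versus Diversity in Near Neighbor Search: A Threshold at Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-diverse near neighbor query asks for $k$ data points within distance $cr$ of the query. Their minimum pairwise distance must be within a factor $\alpha$ of the best achievable inside radius $r$. Abbar et al. obtained $\alpha=6$ in Hamming space, and NP-hardness excludes $\alpha<2$ when preprocessing is polynomial in $k$. We ask which factors are attainable when only space and query time are charged.

With $n^{k+O(1)}$ preprocessing time, every $c>3$ admits $\alpha=1$ in Hamming space, with linear space and sublinear query time up to factors polynomial in $k$, $d$ and $\log n$. The constant 3 is optimal in two senses. Unconditionally, for $c<3$ and dimension about $n$, an index that gives exact diversity by fetching $T$ data points needs $\Omega(n^2/T^2)$ bits. Under a strong incompressibility hypothesis for NP, linear space and polynomial query time cannot achieve any $\alpha<\min\{3/2,\,4/(c+1)\}$. For general metrics we find the whole trade-off: unless $\mathrm{NP}\subset\mathrm{P/poly}$, the best factor with polynomial space and query time is $\min\{2,\max\{1,2/(c-1)\}\}$.

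**Keywords:** Near Neighbor, Diversity, Lower Bound, Reed–Muller Code

## 1. INTRODUCTION

A similarity search that returns many near-copies of one object is of little use. Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan [1] therefore studied how to report $k$ points that are close to a query and far from each other. For $n$ points in $d$-dimensional Hamming space, their Algorithm B approximates the radius within any $c>1$ and the diversity within 6. Its space and query time grow with $n$ as $n^{1+1/c}$ and $n^{1/c}$.

They note that a loss in diversity is forced, because beating the factor 2 is NP-hard. That argument concerns the total work, however, and their bounds measure only space and query time. For the small values of $k$ that motivate the problem, preprocessing can search over all $k$-subsets in polynomial time. What matters then is whether the outcome of this work can be stored compactly. We show that the answer depends on $c$.

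**Our results.** Table 1 lists the bounds. The notation $O^*$ hides factors polynomial in $k$, $d$ and $\log n$.

| Metric | $c$ | $\alpha$ | Bound | Restriction |
|---|---|---|---|---|
| Hamming | $>3$ | $1$ | space $O^*(n)$, sublinear time | preprocessing $O^*(n^{k+O(1)})$ |
| Hamming | $>5$ | $1$ | space $O^*(n^{1+1/c})$, time $O^*(n^{1/c})$ | same |
| Hamming | $(2,3]$ | $>\frac2{c-1}$ | space $O^*(n)$, sublinear time | same |
| Hamming | $<3$ | $1$ | $\Omega(n^2/T^2)$ bits needed for $T$ fetches | point-probe model, $d=\tilde O(n)$ |
| $\ell_\infty$ | $<3$ | $<\min\{2,\frac2{c-1}\}$ | polynomial space impossible | $\mathrm{NP}\not\subset\mathrm{P/poly}$ |
| Hamming | $<3$ | $<\min\{\frac32,\frac4{c+1}\}$ | space $O^*(n)$ impossible | Hypothesis H |
| Hamming | $<2$ | $<\min\{\frac32,\frac{3-c}{c-1}\}$ | space $O^*(n^{2-\Omega(1)})$ impossible | Hypothesis H |
| Hamming | $1+\varepsilon$, $\varepsilon$ small | fixed, $<2$ | optimal space $n^{\Theta(1/\varepsilon^2)}$ | Hypothesis H |

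*Table 1: Upper and lower bounds. The last four rows allow any polynomial query time and unlimited preprocessing.*

For $c>5$, then, the factor 6 can be replaced by 1 at the exponents of [1], at the price of slower preprocessing and larger polynomial factors in $k$ and $d$. Under Hypothesis H, those exponents allow nothing below $3/2$ when $c\le 9/5$, and no fixed factor below 2 when $c$ is close enough to 1.

Hypothesis H, stated in Section 2, says that the truth tables of some NP language are nearly incompressible. It is stronger than the usual assumptions, and we use it only in the last three rows. We do not determine the exact Hamming trade-off for $1<c<3$.

### 1.1 Past work

**Near neighbor.** Kushilevitz, Ostrovsky and Rabani [11] answer $(1+\varepsilon)$-approximate queries by lookup in a table of size $n^{O(1/\varepsilon^2)}$. Andoni, Indyk and Pătraşcu [3] show that this size is needed for a constant number of probes. With larger sublinear query time, linear space suffices (Lemma 1). Andoni and Razenshteyn [4] lower the hashing exponent from $1/c$ to $1/(2c-1)$.

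**Diversity.** The greedy algorithm GMM is a 2-approximation for the static problem [14]. Indyk et al. [9] develop the method of [1] into composable coresets. Anand et al. [2] give graph-based structures for doubling metrics, again losing a constant factor in the separation. Chen et al. [6] improve the dependence on $k$, both for this objective and for reporting distinct colors. They also bound from below the number of buckets in oblivious color schemes.

We know of no earlier high-dimensional structure with sublinear query time, subquadratic space and $\alpha<2$. Nor do we know of a space lower bound relating $\alpha$ to $c$.

### 1.2 Our techniques

The upper bound stores one separated subset of the whole data set, chosen so that no small exchange enlarges it. This is the usual local optimality condition for packing problems [8]. It forces the stored set to have $k$ points within distance $\delta$ of any $k$ points that are $\delta$-separated. Since $\delta\le 2r$ inside a ball of radius $r$, radius $3r$ is always enough.

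In the lower bounds, each query selects a few groups of points, and every selection poses a different problem. The difficult case is $c$ close to 3 with polynomial query time. By the upper bound, the optimal points must then be almost $2r$ apart. There must be many of them, or exhaustive search finds them. Such points nearly determine the query, yet we need far more queries than data points.

We resolve this by making the query a Reed–Muller codeword, and each data point a codeword with one hyperplane erased. Different hyperplanes barely overlap, so the selected points are almost $2r$ apart. Erasing a hyperplane loses information, so each point serves many queries. The distance of the code keeps all other points almost $3r$ away.

## 2. PROBLEM DEFINITION

Let $P$ be a multiset of $n$ points in a metric space, and let $B(q,r)$ be the closed ball around $q$. Write $div(A)$ for the least distance between two members of $A$. Call $A$ **$\delta$-separated** if $div(A)\ge\delta$. Let $div_k(A)$ be the largest diversity of a $k$-subset of $A$.

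**Definition 1.** Fix constants $c>1$ and $\alpha\ge1$. A **$(c,\alpha)$-structure** is built from $P$, $r$ and $k\ge2$. For each $q$ such that $B(q,r)$ contains $k$ distinct data points, with probability at least $2/3$ it names $k$ points of $P\cap B(q,cr)$ whose diversity is at least $div_k(P\cap B(q,r))/\alpha$.

We work on the word RAM, except in Section 5. "Polynomial" means polynomial in $n$, $k$ and $d$, with degree independent of $k$.

**Definition 2.** In the **point-probe model**, preprocessing writes an index of $S$ bits. The query algorithm sees $q$, the entire index, and a random string shared with the preprocessing. It may adaptively fetch $T$ data points in full. Computation is free.

The algorithms of [1] fit this model once bucket keys are hashed to $O(\log n)$ bits. Their values of $S$ and $T$ do not depend on $d$.

Lower bounds against polynomial query time need an assumption, because storing $P$ suffices if $\mathrm P=\mathrm{NP}$.

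**Hypothesis H.** Some language in NP cannot be decided, on all sufficiently large input lengths $\ell$, by a bounded-error algorithm with running time $2^{O(\ell)}$ and $2^{\ell-\sqrt\ell}$ bits of advice.

Informally, the answers to $2^\ell$ puzzles, each too hard to solve in the time allowed, cannot be stored in much fewer than $2^\ell$ bits. Witnesses may have any polynomial length, so H does not presuppose exponential hardness of 3-SAT. We do not know how to derive H from a standard assumption.

## 3. PRELIMINARIES

### 3.1 Near neighbor search

A **$c'$-near neighbor structure** returns a point of $P\cap B(q,c'r)$ with probability at least $2/3$ whenever $P\cap B(q,r)$ is nonempty. We check the returned distance, so it never returns a farther point.

**Lemma 1.** *In Hamming space, fix $c'>1$ and let $\varepsilon=\min\{1,c'-1\}$.*

*(a) There are a random sketch of $O(\varepsilon^{-2}\log n)$ bits, computable in time $O^*(1)$, and a threshold with the following property. For each $q$, with probability at least $2/3$, the data points whose sketches are within the threshold of the sketch of $q$ include $P\cap B(q,r)$ and lie in $B(q,c'r)$.*

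*(b) There is a $c'$-near neighbor structure with space $O^*(n)$ and query time $O^*(n^{1-\Omega(\varepsilon^2)})$.*

*(c) There is one with space $O^*(n^{1+\rho})$ and query time $O^*(n^\rho)$, where $\rho=1/(2c'-1)+o(1)$.*

Both structures have polynomial preprocessing. Part (c) is from [4]. Parts (a) and (b) are standard [11, 12], and Appendix A proves them.

### 3.2 Codes

**Lemma 2.** *For $0<\gamma<1$ and an alphabet $\Sigma$ with $|\Sigma|\ge2$, there are $W=O(\gamma^{-1}\log|\Sigma|)$ and a map $E:\Sigma\to\{0,1\}^{W^2}$ whose values have weight $W$ and pairwise distance at least $2(1-\gamma)W$.*

*Proof.* Let $\lambda=\lceil\log_2|\Sigma|\rceil$, and let $W$ be the least prime exceeding $\lambda/\gamma$. Assign to the symbols distinct polynomials of degree less than $\lambda$ over $\mathbb F_W$, and take the indicators of their graphs. Two graphs share fewer than $\gamma W$ points. □

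By repeating coordinates we may multiply $W$ by any integer.

**Lemma 3.** *Let $p$ be an odd prime and $\nu\ge2$. Let $Z$ be the space of functions $\mathbb F_p^\nu\to\mathbb F_p$ of degree at most $p-1$, and let $H$ be an affine hyperplane.*

*(a) Some nonzero member of $Z$ vanishes outside $H$.*

*(b) A member of $Z$ that is nonzero somewhere outside $H$ is nonzero at $(1-1/p)p^{\nu-1}$ or more points outside $H$.*

*Proof.* Write $H=\{h=0\}$ with $h$ affine. For (a), take $1-h^{p-1}$.

For (b), we use the minimum distance of generalized Reed–Muller codes [10]: a nonzero function of degree at most $p$ has at least $(p-1)p^{\nu-2}$ nonzero values. For $f\in Z$, apply this to $hf$, whose support is the support of $f$ minus $H$. □

### 3.3 Encoding a language

A **selection system** consists of *options*, partitioned into $K$ *classes*. Each option uses exactly two *resources*. Two options **conflict** if they share a class or a resource.

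Among the classes are $\ell$ *input classes* $\{o_{t,0},o_{t,1}\}$, for $t=1,\dots,\ell$. An input $u\in\{0,1\}^\ell$ **forbids** the options $o_{t,1-u_t}$ and **allows** all others. A **solution** for $u$ is a set of $K$ allowed options with no conflict.

**Lemma 4.** *For every $L\in\mathrm{NP}$ and every $\ell$, there is a selection system of size $\mathrm{poly}(\ell)$ in which $u$ has a solution exactly when $u\in L$.*

*Proof.* Take a polynomial-size CNF formula that is satisfiable with input variables set to $u$ exactly when $u\in L$. Replace the occurrences of each variable by separate copies, joined in a cycle of implications. One copy of each input variable now stands for that input bit. Every literal occurs at most twice.

Give every literal two resources, one for each possible occurrence. Each variable is a class with one option per truth value, and that option uses both resources of the literal it falsifies. Each clause is a class with one option per literal, and that option uses the resource of this occurrence and a private resource. Solutions correspond to satisfying assignments, together with a choice of a true literal in each clause. □

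**Definition 3.** A **$(c,\alpha)$-encoding** of $L$ gives, for each large $\ell$, an instance $(P,r,k)$ with $k,d\le\mathrm{poly}(\ell)$, a number $D>0$, and queries $q_u$, such that:

- if $u\in L$, then $P\cap B(q_u,r)$ has a $D$-separated $k$-subset;
- if $u\notin L$, then $P\cap B(q_u,cr)$ has no $(D/\alpha)$-separated $k$-subset.

The query $q_u$ must be computable in time $\mathrm{poly}(n,\ell)$ from $u$ and $n\cdot\mathrm{poly}(\ell)$ bits of advice. This will be immediate in all our constructions.

**Lemma 5.** *Suppose a $(c,\alpha)$-structure uses $S$ bits and query time $T$ on an encoding of $L$. Then $L$ has a bounded-error algorithm with $(S+n)\,\mathrm{poly}(\ell)$ bits of advice and running time $\mathrm{poly}(S,T,n,\ell)$.*

*Proof.* Fix $u\in L$. With probability at least $1/3$ over the preprocessing, the resulting structure answers $q_u$ correctly with probability at least $1/2$. Since $2^\ell(2/3)^{2\ell}<1$, some list of $2\ell$ structures contains such a structure for every $u\in L$.

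The advice holds this list, the instance, $D$, and the advice for computing queries. Query every structure twice, for at most $T$ steps each time. Accept if some answer is a $(D/\alpha)$-separated $k$-subset of $P\cap B(q_u,cr)$. Members of $L$ are accepted with probability at least $3/4$, and other inputs never are. □

## 4. THE PACKING ALGORITHM

Fix $1\le c'<c$ and put $g=(c-c')r$. The **thresholds** are $g$ and all positive distances below $g$ between data points. Hamming space has at most $d+1$ thresholds.

For a threshold $\delta$ and a $\delta$-separated set $I\subset P$, let $N(A)$ be the set of points of $I$ at distance less than $\delta$ from some point of $A$. We compute a locally optimal $I$. To find its points near a query, we adapt the color sampling of [6] to points that carry several colors. Let $h=\lceil36k(1+\ln k)\rceil$.

**Algorithm 1: Preprocessing, for each threshold δ**

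```
I ← ∅
while some δ-separated A ⊂ P has |N(A)| < |A| ≤ k do
    I ← (I \ N(A)) ∪ A
for all x ∈ P do
    Λ(x) ← N({x}), truncated to k points if larger
for j = 1 → h do
    R_j ← a sample of I, each point kept with probability 1/(2k)
    build a c'-near neighbor structure on P_j = {x : Λ(x) meets R_j}
```

**Algorithm 2: Query Processing**

```
for all thresholds δ, in decreasing order, do
    F ← ∅
    for j = 1 → h do
        if the structure on P_j returns a point x then F ← F ∪ Λ(x)
        if |F| ≥ k then return any k points of F
```

### 4.1 Analysis

**Lemma 6.** *The while loop stops after at most $n$ exchanges. Afterwards $I$ is $\delta$-separated, and $|N(A)|\ge k$ for every $\delta$-separated $k$-subset $A$ of $P$.*

*Proof.* The points of $I\setminus N(A)$ are at distance at least $\delta$ from $A$. An exchange therefore preserves separation, and it increases $|I|$ by $|A|-|N(A)|\ge1$. The last claim is the stopping condition. □

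**Theorem 1.** *In any metric, Algorithms 1 and 2 form a $(c,\alpha)$-structure with $\alpha=\max\{1,2/(c-c')\}$. Each threshold uses $O(k\log k)$ near neighbor structures and $O(nk)$ further words. Apart from building those structures, preprocessing takes time $O^*(n^{k+O(1)})$.*

*Proof.* An answer returned at threshold $\delta$ lies in $I$, so it is $\delta$-separated. Its points are within $c'r+\delta\le cr$ of $q$.

Let $A$ be an optimal $k$-subset of $P\cap B(q,r)$, and let $D=div(A)\le2r$. The threshold $\delta=\min\{D,g\}$ is at least $D/\alpha$. It suffices to show that this threshold produces an answer with probability at least $2/3$.

The set $\bigcup_{x\in A}\Lambda(x)$ has at least $k$ points. This is clear if some list was truncated, and otherwise it follows from Lemma 6.

Suppose $|F|=k-i$ before round $j$, where $i\ge1$. Then at least $i$ points of that union lie outside $F$. The sample $R_j$ contains one of them with probability at least $i/(4k)$. Independently, it avoids $F$ with probability at least $1/2$. If both events occur, $P_j$ meets $A$, so with probability at least $2/3$ some $x\in P_j$ is returned. The list of $x$ meets $R_j$ and therefore enlarges $F$.

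The expected number of rounds needed is thus at most $\sum_{i\le k}12k/i\le h/3$. Markov's inequality finishes the proof. □

When $c'=1$, a scan of $I\cap B(q,cr)$ can replace the near neighbor structures. So $\alpha=\max\{1,2/(c-1)\}$ is achieved in polynomial query time by storing $P$ and one bit per point and threshold.

**Corollary 1.** *In Hamming space, the following are achievable with $O^*(n^{k+O(1)})$ preprocessing time.*

*(a) If $\alpha\ge1$ and $\alpha>2/(c-1)$: space $O^*(n)$ and query time $O^*(n^{1-\Omega(1)})$. This includes $\alpha=1$ for all $c>3$.*

*(b) If $c>3$: $\alpha=1$, space $O^*(n^{1+\rho})$ and query time $O^*(n^\rho)$, with $\rho=1/(2c-5)+o(1)$. This exponent is below $1/c$ when $c>5$.*

*Proof.* Use Lemma 1(b) with $c'=c-2/\alpha$, and Lemma 1(c) with $c'=c-2$. □

## 5. AN UNCONDITIONAL LOWER BOUND

Fix $c<3$ and $1\le T\le n/192$. Put $s=96T$, $m=\lfloor n/(2s)\rfloor$ and $J=ms$. The data consist of clusters $X_1,\dots,X_m$ of $s$ points each, and single points $y_1,\dots,y_J$. Copies of $y_1$ pad the size to $n$. For every pair $(i,j)$, choose $f(i,j)\in X_i$ uniformly and independently.

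Take $E$ from Lemma 2 with $\gamma=(3-c)/4$. Scale it to a weight $w=\tilde O(J)$ large enough that $w\ge J$ and $(3-2\gamma)w>c(w+J)$. Each point has two code blocks, followed by $J$ pairs of bits.

- A point $x\in X_i$ has code blocks $(E(i),0)$. Its $j$th pair is $01$ if $f(i,j)=x$, and $10$ otherwise.
- The point $y_j$ has code blocks $(0,E(j))$. Its $j$th pair is $10$, and its other pairs are $00$.

Let $q_{ij}=(E(i),E(j),0)$, $r=w+J$ and $k=2$.

### 5.1 Analysis

**Lemma 7.** *Every correct answer to $q_{ij}$ with $\alpha=1$ consists of $f(i,j)$ and a copy of $y_j$.*

*Proof.* The cluster $X_i$ and the point $y_j$ lie within $r$ of the query. Any point with different code blocks is at distance at least $w+2(1-\gamma)w>cr$.

The distance from $x\in X_i$ to $y_j$ is $2w+J+1$ if $x=f(i,j)$, and $2w+J-1$ otherwise. Distances within $X_i$ are at most $2J\le 2w$. □

**Theorem 2.** *Consider $(c,1)$-structures for Hamming space in the point-probe model.*

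*(a) For $c>3$, an index of $O(nk\log n)$ bits suffices with $T=0$, in any dimension.*

*(b) For $c<3$ and $1\le T\le n/192$, the index needs $\Omega(n^2/T^2)$ bits, already for $k=2$ and $d=\tilde O(n)$.*

*Proof.* (a) Let $c'=(c-1)/2$. For each $x\in P$, store its sketch from Lemma 1(a) and the names of an optimal $k$-subset of $P\cap B(x,(c'+1)r)$. The sketches identify some $x$ within $c'r$ of $q$. Its stored answer is correct, because
$$B(q,r)\subset B(x,(c'+1)r)\subset B(q,cr).$$

(b) We hide a random part of the input, as in lower bounds for function inversion [7]. In each cluster declare 16 uniformly random points *hidden*, independently of everything else. Let $U$ be the set of pairs $(i,j)$ for which $f(i,j)$ is hidden. Then $\mathbb E|U|=16mJ/s=16m^2$.

A guesser receives the index, all random coins, the names of the hidden points, and all other points in full. These determine $U$. For $(i,j)\in U$, the guesser simulates the query $q_{ij}$ and guesses the first hidden point fetched. If none is fetched, it guesses the cluster point in the answer.

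By Lemma 7, the guess is right if the true execution succeeds and fetches no hidden point other than $f(i,j)$. The event $(i,j)\in U$ is independent of $f$ and the coins, and these two determine the true execution. Given all three, any other point is hidden with probability at most $16/s$. So, given $(i,j)\in U$, the guess is right with probability at least $2/3-16T/s=1/2$.

Now condition on everything the guesser receives except the index. The values $f(i,j)$ for $(i,j)\in U$ are independent, and each is uniform on 16 points. By Fano's inequality, a value guessed with probability $\pi$ has mutual information at least $4\pi-1$ with the index. By independence, these informations sum to at most $S$. Averaging over the conditioning gives
$$S\ge\left(4\cdot\tfrac12-1\right)\mathbb E|U|=16m^2=\Omega(n^2/T^2).\qquad\square$$

These instances have high dimension and a diversity gap of only $1+O(1/n)$. The remaining sections obtain constant gaps under complexity assumptions.

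## 6. GENERAL METRICS

Let $\alpha^*(c)=\min\{2,\max\{1,2/(c-1)\}\}$. The lower bound below lets the query pick a subinstance of one fixed instance, as is customary in knowledge compilation [5].

**Theorem 3.** *Every metric with polynomial-time computable distances has a $(c,\alpha^*(c))$-structure with polynomial space and query time. For $1\le\alpha<\alpha^*(c)$, the space $\ell_\infty^d$ has no such $(c,\alpha)$-structure unless $\mathrm{NP}\subset\mathrm{P/poly}$.*

*Proof.* Running GMM on $P\cap B(q,r)$ gives the factor 2 [14]. The scan described after Theorem 1 gives $\max\{1,2/(c-1)\}$.

For the lower bound, choose integers $r$ and $\delta$ with
$$\max\{r,(c-1)r\}<\delta<2r/\alpha.$$
Take the selection system of any $L\in\mathrm{NP}$. For distinct options, put $\sigma(v,x)=\delta$ if they conflict and $\sigma(v,x)=2r$ otherwise. Put $\sigma(v,v)=0$. This is a metric, since $r<\delta<2r$. The vectors $(\sigma(v,x))_x$, one per option $v$, realize it in $\ell_\infty$. They form $P$.

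Coordinate $x$ of $q_u$ is $r+\delta$ if $u$ forbids $x$, and $r$ otherwise. On every coordinate $x\ne v$, the query differs from the vector of $v$ by $r$ or by $\delta-r<r$. Hence allowed options are at distance $r$ from $q_u$, and forbidden options are at distance $r+\delta>cr$.

With $k=K$ and $D=2r$, this is a $(c,\alpha)$-encoding with $n=\mathrm{poly}(\ell)$. Lemma 5 gives $L\in\mathrm{BPP/poly}=\mathrm{P/poly}$. □

## 7. HAMMING SPACE WITH c < 3

Let $c<3$ and $1\le\alpha<\min\{3/2,4/(c+1)\}$. Increasing $c$ only makes the problem easier, so assume $c\ge5/3$. Choose a rational $\theta$ with $(c-1)/2<\theta<1$ and $\alpha(1+\theta)<2$. Then choose an odd prime $p$ so large that
$$2(1-1/p)^2\theta>c-1,\qquad \alpha(1+\theta)<2(1-1/p).\tag{1}$$

Take the selection system of $L\in\mathrm{NP}$ at length $\ell$, and put $k=K$. Let $\nu\ge2$ be least with $p^{\nu-1}\ge K$. Let $Z$ be the space of Lemma 3, and let $\Delta$ be its dimension. Then $p^\nu=\mathrm{poly}(\ell)$ and
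$$\Delta\le(\nu+1)^{p-1}=(\log\ell)^{O(1)}.$$

**Codewords.** Choose positions $z_1,\dots,z_\Delta\in\mathbb F_p^\nu$ at which the values of a member of $Z$ can be prescribed freely. Split $u$ into $\Delta$ blocks of at most $\lambda=\lceil\ell/\Delta\rceil$ bits. Let $\mu$ be least with $p^\mu\ge2^\lambda$, and regard each block as an element of $\Sigma=\mathbb F_p^\mu$. Let $F_u:\mathbb F_p^\nu\to\Sigma$ be the member of $Z^\mu$ whose value at $z_i$ is the $i$th block of $u$.

**Hyperplanes.** Give the classes pairwise non-parallel affine hyperplanes $H_a$. This is possible because there are at least $p^{\nu-1}$ directions. For an input class, translate its hyperplane so that it misses the position $z_i$ that holds its bit.

**Points.** Take $E$ from Lemma 2 for $\Sigma$, with $\gamma=1/p$ and weight $W$. Put $w=p^{\nu-1}W$, $r=w/\theta$ and $V=(r-w)/2$, scaling $W$ by a constant so that $V$ is an integer. Since $\theta>1/3$, we have $w>V$.

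For an input $u$, and an option $o$ of class $a$ that $u$ allows, the point $x(u,o)$ has two parts.

- Its *tag* has one block for every $z\in\mathbb F_p^\nu$. The block is zero if $z\in H_a$, and $E(F_u(z))$ otherwise.
- Its *base* has $V$ coordinates for every resource. They equal 1 exactly for the two resources of $o$.

Let $P$ be the set of distinct points $x(u,o)$. The query $q_u$ has $E(F_u(z))$ in every tag block, and its base is zero. The dimension is $\mathrm{poly}(\ell)$.

### 7.1 Analysis

**Lemma 8.** *For large $\ell$, we have $n\le2^{\ell-\ell/(2\Delta)}$.*

*Proof.* A point is determined by its option and by the restriction of $F_u$ to the complement of one hyperplane. By Lemma 3(a), there are at most $p^{\mu(\Delta-1)}$ such restrictions. Since $p^\mu\le2p\cdot2^{\ell/\Delta}$,
$$n\le\mathrm{poly}(\ell)\,(2p)^\Delta\,2^{\ell-\ell/\Delta}.$$
The claim follows because $\Delta$ is polylogarithmic in $\ell$. □

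**Lemma 9.** *The points of $P\cap B(q_u,cr)$ are exactly the points $x(u,o)$ with $o$ allowed by $u$. All of them are at distance $r$ from $q_u$.*

*Proof.* Consider a data point $x(u',o)$, where $o$ is in class $a$. Its erased blocks and its base contribute $w+2V=r$ to its distance from $q_u$.

Suppose $F_{u'}$ and $F_u$ agree outside $H_a$. Then the other blocks contribute nothing. If $a$ is an input class, $u$ and $u'$ agree on its bit, because $H_a$ misses the position of that bit. Hence $u$ allows $o$, and $x(u',o)=x(u,o)$.

Otherwise, apply Lemma 3(b) to a component of $F_u-F_{u'}$ that is nonzero somewhere outside $H_a$. The two functions differ at $(1-1/p)p^{\nu-1}$ or more positions outside $H_a$. Each such position contributes at least $2(1-1/p)W$. By (1), the distance is at least $r+2(1-1/p)^2\theta r>cr$. □

**Lemma 10.** *The construction is a $(c,\alpha)$-encoding of $L$, with $D=2(1-1/p)r$.*

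*Proof.* Consider two points $x(u,o)$ and $x(u,o')$. If the options share a class, the tags are equal, and the distance is at most $4V\le2w+2V$.

If the classes $a$ and $b$ differ, the tags are at distance $W|H_a\triangle H_b|=2(1-1/p)w$. The bases are at distance $4V$ when the options share no resource, and at most $2V$ otherwise.

So options that do not conflict give distance $2(1-1/p)w+4V\ge D$. Conflicting options give distance at most $2w+2V=(1+\theta)r$, which is less than $D/\alpha$ by (1). Lemmas 4 and 9 complete the proof. □

**Theorem 4.** *Assume H. Let $c<3$ and $1\le\alpha<\min\{3/2,4/(c+1)\}$. Then Hamming space has no $(c,\alpha)$-structure with polynomial query time and space $O^*(n\cdot2^{(\log n)^{0.99}})$.*

*Proof.* By Lemmas 5, 8 and 10, such a structure would decide any $L\in\mathrm{NP}$ in time $2^{O(\ell)}$, with advice of length
$$2^{\ell-\ell/(2\Delta)+\ell^{0.99}}\,\mathrm{poly}(\ell).$$
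For large $\ell$ this is at most $2^{\ell-\sqrt\ell}$. □

Combining this with the scan described after Theorem 1 gives the threshold.

**Corollary 2.** *Assume H. In Hamming space, exact diversity with space $O^*(n)$ and polynomial query time is possible if and only if $c\ge3$.*

## 8. HAMMING SPACE WITH c < 2

For smaller $c$, the space needed exceeds that of Algorithm B of [1] by a polynomial factor.

### 8.1 Quadratic space

**Theorem 5.** *Assume H. Let $c<2$, $1\le\alpha<\min\{3/2,(3-c)/(c-1)\}$ and $\eta>0$. Then Hamming space has no $(c,\alpha)$-structure with polynomial query time and space $O^*(n^{2-\eta})$.*

*Proof.* We may assume $c\ge9/5$. Choose a rational $\theta>(c-1)/2$ with $\alpha<(1-\theta)/\theta$, and choose $\gamma>0$ with $2(1-\gamma)\theta>c-1$. Take $E$ from Lemma 2 for strings of $\lceil\ell/2\rceil$ bits. Scale its weight $w$ so that $w=\theta r$ and $r=w+3V$ for an integer $V$. Since $\theta>2/5$, we have $w>2V$.

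Take the selection system of $L\in\mathrm{NP}$. The base of an option now has $V$ ones for its class and $V$ ones for each of its resources. Split inputs into halves, $u=(u',u'')$. The data set has two kinds of points.

- For each $u'$, every option not forbidden by $u'$ appears with tag $(E(u'),0)$.
- For each $u''$, every option forbidden by $u''$ appears with tag $(0,E(u''))$. We call these points *blockers*.

Thus $n\le2^{\ell/2}\mathrm{poly}(\ell)$. The query $q_u$ has tag $(E(u'),E(u''))$ and base zero. Points built from its own halves are at distance $r$. All others are at distance at least $r+2(1-\gamma)w>cr$. Let $k$ be $K$ plus the length of $u''$, and let $D=6V$.

Suppose $u$ has a solution. Take its options together with all blockers of $u''$. Two of these options have disjoint bases, as do two blockers, so such pairs are at distance $6V$. A blocker and an allowed option overlap in at most $V$ coordinates: by the construction in Lemma 4, they share at most a class or a single resource, never both. Their distance is at least $2w+4V\ge D$.

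Conversely, note that $D/\alpha>2w>4V$. Take a $(D/\alpha)$-separated $k$-subset of $P\cap B(q_u,cr)$. Two conflicting points of the first kind are within $4V$ of each other. So the subset consists of one option per class, with no conflict, and all the blockers. An option forbidden by $u''$ is at distance $2w$ from its blocker, so none was chosen. Hence $u$ has a solution.

We have an encoding of $L$. A structure with the stated bounds would give advice of length $2^{\ell-\Omega(\ell)}$ in Lemma 5, contradicting H. □

### 8.2 Every factor below two

We first widen the gap of a selection system to 2, using a geometric form of Poljak's double subdivision [13].

Let $G$ be the conflict graph on the options. Form $G^+$ by attaching a new leaf $v'$ to each option $v$ of an input class. The **base points** are:

- $3e_v$, for every vertex $v$ of $G$;
- $a(x,y)=3e_x+2e_y$, for every ordered adjacent pair of $G^+$.

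Writing the coordinates in unary places them in Hamming space, with weights 3 and 5. Call $a(v',v)$ the **switch** of $v$. All base points are **available** to $u$, except the switches of the options that $u$ forbids. Let $k=K+|E(G^+)|$.

**Lemma 11.** *Distinct base points are at distance 2 or at least 4. There are $k$ available points at pairwise distance at least 4 exactly when $u$ has a solution.*

*Proof.* The pairs $\{3e_x,a(x,y)\}$ and $\{a(x,y),a(y,x)\}$ are at distance 2. The pairs $\{3e_y,a(x,y)\}$ and $\{a(x,y),a(x,z)\}$ are at distance 4. All remaining pairs are at distance at least 6.

Given a solution $U$, take $3e_v$ for each $v\in U$. For each edge of $G$, take $a(x,y)$ with $x\notin U$. For each leaf edge, take the switch if $v\in U$, and $a(v,v')$ otherwise. These $k$ points are available and 4-separated.

Conversely, take $k$ such points, and let $U$ be the set of vertices $v$ for which $3e_v$ was taken. Each edge of $G^+$ supplies at most one point. It supplies none if both its ends are in $U$, or if it is the leaf edge of a forbidden member of $U$. If $b$ edges are of these two types, then $|U|\ge K+b$. Removing from $U$ one endpoint of each such edge leaves a solution. □

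**Theorem 6.** *Fix $1\le\alpha<2$. In Hamming space with $c=1+\varepsilon$, the following hold for some $\kappa>0$ and all sufficiently small constants $\varepsilon>0$.*

*(a) There is a $(c,1)$-structure with space $O^*(n^{O(1/\varepsilon^2)})$, query time $O^*(1)$ and preprocessing time $O^*(n^{k+O(1/\varepsilon^2)})$.*

*(b) Under H, no $(c,\alpha)$-structure has polynomial query time and space $O^*(n^{\kappa/\varepsilon^2})$.*

*(c) Assume only that $\mathrm{NP}\not\subset\mathrm{SIZE}(2^{\xi\ell})$ for some $\xi>0$. Then no $(c,\alpha)$-structure has both space and query time $O^*(n^{\kappa/\varepsilon^2})$.*

*Proof.* (a) For every possible value of the sketch in Lemma 1(a), store an optimal $k$-subset of the points whose sketches are within the threshold of that value.

(b), (c) Let $t$ be the largest even integer at most $(2-\alpha)^2/(4000\varepsilon^2)$. Split $u$ into $t$ blocks of at most $\lambda=\lceil\ell/t\rceil$ bits. Draw independent uniform tags in $\{0,1\}^M$: one tag $\tau_0$, and a tag $\tau_{i,z}$ for each block $i$ and each value $z$ of that block. An input *selects* $\tau_0$ and the $t$ tags of its block values. Let $\sigma_u$ be the coordinatewise majority of the selected tags.

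In each coordinate, an unselected tag differs from $\sigma_u$ with probability $1/2$. A selected tag differs with probability $1/2-\beta$, where
$$\beta=\binom t{t/2}2^{-t-1}\ge\frac1{\sqrt{8t}}.$$
By Hoeffding's inequality, a deviation of $\beta M/4$ in a given direction has probability at most $e^{-\beta^2M/8}$. A union bound over inputs and tags, with $M=O(t^2\lambda)$, gives tags such that for every $u$:

- all selected tags are within $(1/2-3\beta/4)M$ of $\sigma_u$;
- all other tags are at distance at least $(1/2-\beta/4)M$ from $\sigma_u$.

Repeat each base coordinate $V=\lceil M/(2-\alpha)\rceil$ times. Include in $P$ every base point that is not a switch, with tag $\tau_0$. For each block $i$ and value $z$, include the switches of that block's options that $z$ allows, with tag $\tau_{i,z}$. Then $n\le2^{\ell/t}\mathrm{poly}(\ell)$.

Let $q_u$ have base zero and tag $\sigma_u$, and put
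$$r=5V+(1/2-3\beta/4)M\le\frac{11M}{2-\alpha}.$$
Points with selected tags lie within $r$ of $q_u$. They comprise exactly one copy of each available base point. Every other data point is a switch, with base weight $5V$, so its distance is at least $r+\beta M/2$. This exceeds $(1+\varepsilon)r$, since the choice of $t$ gives $\beta(2-\alpha)>22\varepsilon$.

Base distance at least 4 now gives distance at least $D=4V$. Base distance 2 gives distance at most $2V+M<D/\alpha$. By Lemma 11, we have a $(c,\alpha)$-encoding.

On this encoding, space $O^*(n^{\zeta t})$ amounts to $2^{\zeta\ell}\mathrm{poly}(\ell)$ bits. Taking $\zeta=1/2$ in Lemma 5 proves (b).

If the query time obeys the same bound, we can amplify the algorithm of Lemma 5 and fix its coins. This yields circuits of size $2^{O(\zeta+1/t)\ell}\mathrm{poly}(\ell)$ for every language in NP, with an absolute constant in the exponent. Taking $\zeta$ and $\varepsilon$ small in terms of $\xi$ proves (c). □

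## APPENDIX

## A. PROOF OF LEMMA 1(a) AND (b)

*Proof.* We may assume $r\ge1$, since otherwise a hash of the point suffices. One sketch bit is the parity of a random set of coordinates, each included with probability $1/(4r)$. Two points at distance $x$ receive different bits with probability
$$\pi(x)=\tfrac12\left(1-(1-\tfrac1{2r})^x\right).$$
This function is increasing, with $\pi(r)\le1/4$ and
$$\pi(c'r)-\pi(r)\ge\tfrac14\left(1-e^{-\varepsilon/2}\right)=\Omega(\varepsilon).$$

Use $b$ independent bits and the threshold $\tau b$, where $\tau=(\pi(r)+\pi(c'r))/2\le3/8$. By Hoeffding's inequality, a point within $r$ of $q$, or beyond $c'r$, falls on the wrong side of the threshold with probability $e^{-\Omega(\varepsilon^2b)}$. A union bound proves (a).

For (b), take $b=\lfloor\log_2n\rfloor$ and store each point in the bucket indexed by its sketch. Scan the buckets within the threshold of the sketch of $q$, and stop at the first point within $c'r$. There are at most $n^{0.96}$ such buckets, since $\tau\le3/8$. They contain a given point of $P\cap B(q,r)$ with probability $1-o(1)$. In expectation they contain $n^{1-\Omega(\varepsilon^2)}$ points beyond $c'r$. Abort after seeing ten times that many. For large $n$, the success probability is at least $2/3$. □
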